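# Limit laws and shadowing for the momentum SGD with Nesterov's damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the momentum SGD with learning rates $Kk^{-a}$, $1/2<a<1$, and Nesterov's damping $r/t$. Its iterates are asymptotically Gaussian when $r\ge r_c=(2a-1)/(1-a)$. We determine what happens for $r<r_c$, in any dimension and for every smooth strongly convex objective with a non-resonant Hessian. For a quadratic objective, the rescaled iterate then has no stable limit law. For a generic objective it has one if and only if $r\le1$, and the limit is uniform on a random torus. In the generic case, the run is asymptotic to a single solution of Nesterov's differential equation if and only if $|r-1|<r_c-1$, and we prove a central limit theorem around that solution. For non-generic objectives, the exact thresholds are given by two integers read off the Birkhoff normal form.

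## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be strongly convex with minimizer $x^*$, and suppose its gradient is observed with a centered error $\xi_k$. The momentum SGD (mSGD) is
$$v_k=(1-\mu_k\alpha_k)v_{k-1}-\alpha_k\nabla f(x_{k-1})+\alpha_k\xi_k,\qquad x_k=x_{k-1}+\alpha_kv_k. \tag{1.1}$$
We write $Z_k=(x_k-x^*,v_k)$ and take
$$\alpha_k=Kk^{-a},\qquad t_k=\sum_{j\le k}\alpha_j,\qquad \mu_k=\frac r{t_k},\qquad K,r>0,\quad \tfrac12<a<1. \tag{1.2}$$
Then (1.1) is a noisy discretization of Nesterov's equation [2]
$$\ddot x+\frac rt\dot x+\nabla f(x)=0. \tag{1.3}$$

Central limit theorems (CLT) for momentum methods with non-vanishing damping can be found in [1, 4, 5, 6]. Averaged iterates with momentum tending to one are treated in [7]. Li, Xiao and Yang [1, Theorem 4.3] gave a CLT for the last iterate with vanishing damping, at the scale $\sqrt{\beta_n}$ with $\beta_n=\alpha_n/\mu_n$. They proposed (1.2) as an example [1, Remark 4.4]. For this schedule,
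$$\beta_n\asymp t_n^{-r_c},\qquad r_c=\frac{2a-1}{1-a},$$
and their $h_0$-slow condition reads $r\ge r_c/h_0$. Gadat, Panloup and Saadane [4] meet a similar lower bound on $r$ in their mean-square estimate for a related scheme with quadratic $f$. The reason is that energy in (1.3) decays only like $t^{-r}$ (see [2, 3]). If $r<r_c$, the oscillation excited by the early steps outlasts the later noise.

This paper asks whether $Z_n$ still has a limit law when $r<r_c$. The known analogues suggest that it does not. For the Robbins–Monro method with too small a gain, the rescaled error is asymptotic to a random solution of the linearized equation, and it keeps rotating if the leading eigenvalues are complex [8, 9]. Here the linearized equation gives the wrong answer. The frequency of a nonlinear oscillator depends on its amplitude, and under weak damping this dependence randomizes the phases.

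We prove three results.

1. *Limit of the amplitudes.* For $r<r_c$, the energy of each mode, multiplied by $t_n^r$, converges almost surely to a positive, non-degenerate random variable.
2. *Existence of a limit law.* For $r<r_c$, the sequence $t_n^{r/2}Z_n$ converges stably if and only if $q^*r\le1$. The index $q^*$ is $1$ for generic $f$ and $\infty$ for quadratic $f$.
3. *Shadowing and a CLT with random centering.* A second index $q_*$ determines exactly when the run follows one solution of (1.3) with vanishing relative error. We also find the law of that error.

For generic $f$ the picture is as follows.

| Range | Stable limit law | Follows a solution of (1.3) |
|---|---|---|
| $r\ge r_c$ | Gaussian | no |
| $1<r<r_c$ | none | yes |
| $2-r_c<r\le1$ | uniform on a random torus | yes |
| $r<r_c$ and $r\le2-r_c$ | uniform on a random torus | no |

The first row is a result of the type stated in [1], and we prove it independently to complete the picture. To our knowledge the other three rows are new. The noise need not have a density, so finite sums are covered.

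Several ideas in the proofs come from elsewhere. We use Poincaré–Dulac normal forms [10] and a rotating frame, as in stochastic averaging [11]. Equidistribution caused by amplitude-dependent frequencies is known as Keplerian shear [12]. The conversion of amplitude noise into phase noise is familiar in optics [13], and nonlinear phase corrections are familiar in long-range scattering [14]. CLTs for martingale tails go back to Heyde [15], and they are used to exclude atoms in [16]. Shadowing for autonomous stochastic approximation is discussed in [17].

Section 2 collects assumptions and lemmas. Sections 3, 4 and 5 prove the three results, and Section 6 gives an example. The remaining proofs of lemmas are in the Appendix.

## 2 Assumptions and Lemmas

Let $(\mathcal F_k)$ be a filtration that generates the underlying $\sigma$-algebra and to which $Z_k$ and $\xi_k$ are adapted. We normalize $x^*=0$ and $f(0)=0$. We choose orthonormal coordinates in which $A=\nabla^2f(0)=\operatorname{diag}(\omega_j^2)$ with $\omega_j>0$.

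**Assumption 1.** Conditions on the noise, as in [1].

- **(A1)** $\mathbb E[\xi_k|\mathcal F_{k-1}]=0$, and $\mathbb E[\xi_k\xi_k^T|\mathcal F_{k-1}]\to\Sigma\succ0$ in probability.
- **(A2)** $\mathbb E[\|\xi_k\|^{2+\delta_0}|\mathcal F_{k-1}]\le K_\xi(1+\|\nabla f(x_{k-1})\|^{2+\delta_0})$ for some $\delta_0,K_\xi>0$.

**Assumption 2.** Conditions on the objective.

- **(A3)** $f$ is strongly convex, has a Lipschitz gradient, and is $C^\infty$ near $0$.
- **(A4)** (**Non-resonance**) $m\cdot\omega\ne0$ for all $m\in\mathbb Z^d\setminus\{0\}$.

These assumptions and (1.2) are in force throughout. Products, quotients, exponentials and moduli of vectors are taken coordinatewise. Thus $|w|^2=(|w_j|^2)_j$ is a vector, while $\|w\|$ is the Euclidean norm.

Put $z=\omega x-iv\in\mathbb C^d$ and $\mu=r/t$. Equation (1.3) becomes
$$\dot z=i\omega z-\frac\mu2(z-\bar z)+i(\nabla f(x)-Ax),\qquad \dot\mu=-\frac{\mu^2}r. \tag{2.1}$$
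For $\mu=0$, a formal substitution $w=z+\cdots$ brings (2.1) to the Birkhoff normal form $\dot w=i\Omega^0(|w|^2)w$. Here $\Omega^0(\rho)=\omega+\Gamma\rho+\cdots$ is a real formal series, constructed in Appendix 8.2.

For $m\in\mathbb Z^d\setminus\{0\}$, let $P_m$ be the lowest nonzero homogeneous part of $m\cdot(\Omega^0-\omega)$, and let $q(m)$ be its degree. If this series vanishes, set $q(m)=\infty$. Define
$$q_*=\min_{m\ne0}q(m),\qquad q^*=\sup_{m\ne0}q(m).$$

**Remark 2.1.** If $\det\Gamma\ne0$, then $q_*=q^*=1$. We call such $f$ *generic*. The entry $\Gamma_{jl}$ equals $(2-\delta_{jl})\partial_j^2\partial_l^2f(0)/(16\omega_j\omega_l^2)$ plus a quadratic form in the third derivatives. Hence (A4) and $\det\Gamma\neq0$ hold for Lebesgue-almost every fourth-order Taylor polynomial. For $d=1$,
$$\Gamma=\frac{3f''(0)f''''(0)-5f'''(0)^2}{48\,\omega^5}.$$
If $f=x^2/2+x^{2q+2}$ near $0$, both indices equal $q$. If $f$ is quadratic, both are infinite.

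We say that $X_n\to X$ *stably* if $\mathbb E[YF(X_n)]\to\mathbb E[YF(X)]$ for all bounded random variables $Y$ and bounded continuous $F$. The limit may live on an extension of the probability space. Equivalently, $X_n$ converges in law conditionally on every event of positive probability.

Put $\mathcal F(t)=\mathcal F_k$ for $t_k\le t<t_{k+1}$. For deterministic $\tau_n\to\infty$, we write "$X_n\Rightarrow X$ given $\mathcal F(\tau_n)$" if the conditional law of $X_n$ converges weakly, in probability, to the law of $X$. This implies stable convergence to a limit independent of the run. It also allows tight $\mathcal F(\tau_n)$-measurable variables to be treated as constants when taking conditional limits.

**Lemma 2.1 (Martingale CLT).** *Let $Y_{nk}$, for $t_k>\tau_n$, be martingale differences. Suppose that, in probability,*
$$\sum_k\mathbb E[\|Y_{nk}\|^{2+\delta_0}|\mathcal F_{k-1}]\to0,\qquad \sum_k\operatorname{Cov}(Y_{nk}|\mathcal F_{k-1})\to V,$$
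*with $V$ deterministic. Then $\sum_kY_{nk}\Rightarrow N(0,V)$ given $\mathcal F(\tau_n)$. If the partial sums of the conditional covariances converge to a deterministic continuous function of time, the partial-sum process converges in the same sense to the corresponding Gaussian martingale.*

Without the conditioning, this is [18, Corollary 3.1] and [19, Theorem VIII.3.33], after truncation and predictable stopping. The conditional form follows because the hypotheses persist under $\mathbb P(\cdot|E_n)$ whenever $E_n\in\mathcal F(\tau_n)$ and $\inf_n\mathbb P(E_n)>0$.

Fix $b=\min(r,r_c,1)/3$ and an integer $\ell\ge(r+r_c+4)/b$.

**Lemma 2.2 (Rough decay).** *Almost surely, $\|Z_n\|=O(t_n^{-b})$. Every solution of (1.3) satisfies $\|z(t)\|=O(t^{-b})$.*

**Lemma 2.3 (Normal form).** *There are a polynomial map $\Phi(z,\mu)$ in $z,\bar z,\mu$, with $\Phi(0,\mu)=0$ and $D_z\Phi(0,0)=I$, and a real polynomial map $\Omega$ with $\Omega(0)=\omega$, such that along (2.1) the variable $w=\Phi(z,\mu)$ satisfies*
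$$\dot w=\Big(i\Omega(|w|^2)-\frac\mu2\Big)w+\mathcal R(z,\mu),\qquad \|\mathcal R\|+\|D\mathcal R\|=O\big((\|z\|+\mu)^\ell\big). \tag{2.2}$$
*If $q(m)\le\ell$, the lowest homogeneous part of $m\cdot(\Omega-\omega)$ is $P_m$. Otherwise $m\cdot(\Omega-\omega)=0$.*

Note that $q(m)>\ell$ implies $q(m)\min(r,r_c)>1$.

**Notational convention.** In pathwise estimates, $C$ and the constants in $O(\cdot)$ may be random but are almost surely finite. By (A2) and Lemma 2.2, $\mathbb E[\|\xi_k\|^{2+\delta_0}|\mathcal F_{k-1}]\le C$. Derivatives on $\mathbb C^d=\mathbb R^{2d}$ are real derivatives. The symbol $\mathcal N$ denotes a complex Gaussian vector, independent of the run, with independent rotation-invariant coordinates and $\mathbb E|\mathcal N_j|^2=\Sigma_{jj}$.

## 3 CLT in the rotating frame

We first remove the damping and the nonlinear rotation. Define
$$\nu=\frac{r_c-r}2,\qquad \gamma_k=\alpha_kt_k^{r/2},\qquad \kappa(t)=c_0t^{-1-2\nu},\qquad c_0=\lim_k\alpha_kt_k^{1+r_c}\in(0,\infty).$$
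Then $\gamma_k^2\sim\alpha_k\kappa(t_k)$. Put $s_n^2=\int_{t_1}^{t_n}\kappa$ and, when $\nu>0$, $\sigma_n^2=\int_{t_n}^\infty\kappa$.

Let $z_k=\omega x_k-iv_k$ and $w_k=\Phi(z_k,\mu_k)$, and set
$$u_k=t_k^{r/2}e^{-i\theta_k}w_k,\qquad \theta_k=\theta(t_k),\qquad \theta(t)=\int_{t_1}^t\Omega(s^{-r}|u(s)|^2)\,ds, \tag{3.1}$$
where $u(s)=u_k$ for $t_k\le s<t_{k+1}$. The definition is not circular, since $|u_k|^2=t_k^r|w_k|^2$. The phase $\theta_k$ is $\mathcal F_{k-1}$-measurable, and $\theta_k-\theta_{k-1}=\alpha_k(\omega+o(1))$.

**Theorem 3.1.** *Let $\varepsilon>0$.*

*(a) If $r\ge r_c$, then $u_n=O(t_n^{-\nu+\varepsilon})$ almost surely, and $u_n/s_n\to\mathcal N$ stably.*

*(b) If $r<r_c$, then $u_n$ converges almost surely to a limit $\zeta$, with $u_n-\zeta=O(t_n^{-\nu+\varepsilon})$. Moreover, $(\zeta-u_n)/\sigma_n\Rightarrow\mathcal N$ given $\mathcal F_n$. For every nonzero real polynomial $Q$ on $\mathbb R^{2d}$, we have $\mathbb P(Q(\zeta)=0)=0$.*

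The proof uses two lemmas, which are proved in Appendices 8.3 and 8.4.

**Lemma 3.1.** *We have $u_k-u_{k-1}=\eta_k+e_k$, where*
$$\eta_k=\gamma_ke^{-i\theta_k}B_k\xi_k,\qquad \|e_k\|\le C\alpha_k\gamma_k(1+\|\xi_k\|^2),$$
*and the matrices $B_k$ are predictable with $B_k\to-iI$. For each $\varepsilon>0$, the series*
$$\sum_kt_k^{\nu-\varepsilon}\eta_k\quad\text{and}\quad\sum_kt_k^{\nu+r_c/4}\|e_k\| \tag{3.2}$$
*converge almost surely. If $\tau\to\infty$, $\tau+1\le\tau'\le\infty$ and $S^2=\int_\tau^{\tau'}\kappa<\infty$, then*
$$\sup_{\tau\le t\le\tau'}\Big\|\sum_{\tau<t_k\le t}\eta_k\Big\|=O_P(S),\qquad \sum_{\tau<t_k\le\tau'}\|e_k\|=o_P(S). \tag{3.3}$$

**Lemma 3.2.** *Let $\tau_n\to\infty$, and let $h_n^1,\dots,h_n^L$ be deterministic real functions vanishing on $(0,\tau_n]$. Suppose that $\int h_n^ph_n^{p'}\kappa\to c_{pp'}$ and that the total variation of each $h_n^ph_n^{p'}\kappa$ tends to $0$. Then*
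$$\Big(\sum_kh_n^p(t_k)\eta_k\Big)_p\Rightarrow(\mathcal N^p)_p\quad\text{given }\mathcal F(\tau_n).$$
*The limit is centered complex Gaussian, with $\mathbb E\,\mathcal N^p_j\overline{\mathcal N^{p'}_l}=c_{pp'}\Sigma_{jj}\delta_{jl}$ and $\mathbb E\,\mathcal N^p_j\mathcal N^{p'}_l=0$.*

*Proof of Theorem 3.1.*

**Step 1.** Rates and Gaussian limits.

The almost sure statements follow from (3.2), by Kronecker's lemma if $\nu\le0$ and by Abel summation of the tails if $\nu>0$.

In case (a), $s_n\to\infty$. Choose $\tau_n\to\infty$ so slowly that $u(\tau_n)=o_P(s_n)$ and $\int_{t_1}^{\tau_n}\kappa=o(s_n^2)$. Then apply (3.3) and Lemma 3.2 with $h_n=s_n^{-1}1_{(\tau_n,t_n]}$. In case (b), use $\tau_n=t_n$ and $h_n=\sigma_n^{-1}1_{(t_n,\infty)}$.

**Step 2.** The limit avoids algebraic sets.

On the event $E=\{Q(\zeta)=0,\ DQ(\zeta)\ne0\}$, Taylor's formula gives
$$Q(u_n)+DQ(u_n)(\zeta-u_n)=O(\|\zeta-u_n\|^2)=o(\sigma_n).$$
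So on $E$, the distance from $(\zeta-u_n)/\sigma_n$ to an $\mathcal F_n$-measurable affine hyperplane tends to $0$. The law of $\mathcal N$ gives mass $O(\varepsilon)$ to the $\varepsilon$-neighborhood of any hyperplane, uniformly in the hyperplane. The conditional CLT of Step 1 therefore forces $\mathbb P(E)=0$.

At every zero of $Q$, some partial derivative of $Q$, possibly of order zero, vanishes and has a nonzero gradient. Applying the above to these finitely many polynomials completes the proof. ∎

## 4 Limit laws for the iterates

Let $\Sigma_0=\operatorname{diag}(\Sigma_{jj})$ and $W^*=\frac12\operatorname{diag}(A^{-1}\Sigma_0,\Sigma_0)$. Let $U$ be uniform on $[0,2\pi)^d$ and independent of everything else.

**Theorem 4.1.** *(a) Let $r<r_c$. Then almost surely*
$$t_n^r(\omega_j^2x_{n,j}^2+v_{n,j}^2)\to J_j\in(0,\infty),\qquad j=1,\dots,d,$$
*and the law of $J$ gives no mass to proper algebraic sets. The sequence $t_n^{r/2}Z_n$ converges stably if and only if $q^*r\le1$. In that case*
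$$t_n^{r/2}(x_n,v_n)\to\big(\omega^{-1}\sqrt J\cos U,\ \sqrt J\sin U\big).$$
*If $q^*r>1$, then almost surely, for all large $k$, the conditional law of $t_n^{r/2}Z_n$ given $\mathcal F_k$ has no limit as $n\to\infty$.*

*(b) For $r\ge r_c$, the following limits hold stably and are independent of the run:*
$$\frac{Z_n}{\sqrt{\beta_n}}\to N\Big(0,\frac r{r-r_c}W^*\Big)\quad(r>r_c),\qquad \frac{Z_n}{\sqrt{\beta_n\log t_n}}\to N(0,rW^*)\quad(r=r_c).$$

*Proof.* Since $w_n=z_n+o(\|z_n\|)$, the claims about $J=|\zeta|^2$ follow from Theorem 3.1. For the other claims it suffices to study $e^{i\theta_n}\hat u_n$, where $\hat u_n=u_n/s_n$.

In every regime, $\hat u_n$ has a stable limit $\hat u$ that gives no mass to proper algebraic sets. It equals $\zeta/s_\infty$ in (a) and $\mathcal N$ in (b). Also, $t_n^{-r}s_n^2$ is asymptotic to $r\beta_n/(r-r_c)$ if $r>r_c$, and to $r\beta_n\log t_n$ if $r=r_c$. All the claimed limits therefore amount to
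$$e^{i\theta_n}\hat u_n\to e^{iU}\hat u\quad\text{stably}.$$

**Step 1.** Reduction to one Fourier mode.

Call a bounded Lipschitz function $F$ *of type $m$* if $F(e^{i\phi}u)=e^{im\cdot\phi}F(u)$ for all $\phi\in\mathbb R^d$. By Fejér's theorem, finite sums of such functions uniformly approximate every compactly supported Lipschitz function. Type $0$ is settled by Theorem 3.1. Convergence thus follows if, for every $m\ne0$, every $F$ of type $m$ and every bounded $Y$,
$$\mathbb E\big[YF(\hat u_n)e^{im\cdot\theta_n}\big]\to0. \tag{4.1}$$
When proving (4.1), we may assume by $L^1$ approximation that $Y$ is $\mathcal F_k$-measurable for a fixed $k$.

Write $q=q(m)$ and $Q_m(u)=P_m(|u|^2)$. There are three cases:

- $qr>1$ and $qr_c>1$ (Step 2);
- $qr\le1$ or $qr_c<1$ (Steps 3 and 4);
- $qr_c=1<qr$ (Step 5).

**Step 2.** Convergent phase correction.

Suppose $q\min(r,r_c)>1$. By Theorem 3.1, $t^{-r}\|u(t)\|^2=O(t^{-\min(r,r_c)+\varepsilon})$. Hence $m\cdot(\Omega(t^{-r}|u(t)|^2)-\omega)$ is integrable, and $m\cdot(\theta_n-\omega t_n)$ has an almost sure limit $\psi$.

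If $r\ge r_c$, the modulus of the expectation in (4.1) tends to $|\mathbb E[Ye^{i\psi}]\,\mathbb EF(\mathcal N)|$. This is zero because $\mathcal N$ is rotation-invariant.

If $r<r_c$, take $F(u)=\prod_j\min(|u_j|,1)(u_j/|u_j|)^{m_j}$. Then almost surely
$$e^{-im\cdot\omega t_n}F(t_n^{r/2}z_n)\to G:=e^{i\psi}F(\zeta)\ne0.$$
The sequence $e^{im\cdot\omega t_n}$ has no limit, because $m\cdot\omega\ne0$, $t_n\to\infty$ and $\alpha_n\to0$. Testing with $Y=\bar G$ excludes stable convergence. Moreover, $\mathbb E[F(t_n^{r/2}z_n)|\mathcal F_k]$ has no limit wherever $\mathbb E[G|\mathcal F_k]\ne0$, and $\mathbb E[G|\mathcal F_k]\to G$ almost surely. When $q^*r>1$, some $m$ falls under this case, so the negative statements in (a) are proved.

**Step 3.** Choice of a time window.

Suppose $qr\le1$ or $qr_c<1$. Fix $\lambda>0$ and define
$$h(t)=\int_t^{t_n}y^{-qr}dy,\qquad V_n(\tau)=s_n^{4q-2}\int_\tau^{t_n}h^2\kappa .$$
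We claim that for large $n$ there is $\tau=\tau_n$ with $V_n(\tau)=\lambda$, and that, with $S^2=\int_\tau^{t_n}\kappa$,
$$\tau\to\infty,\quad S=o(s_n),\quad \tau^{-r}s_n^2\to0,\quad s_n^{2q-1}h(\tau)S=O(1),\quad \sup_{[\tau,t_n]}\kappa=o(S^2). \tag{4.2}$$

First let $r<r_c$, so that $qr\le1$. Then $h(t)\to\infty$ for each fixed $t$, and $V_n$ tends to infinity at each fixed argument. So $\tau$ exists and tends to infinity, which gives the first three properties. The function $t^{qr}\kappa(t)$ is decreasing. In the variable $h\in[0,h(\tau)]$, the measure $\kappa(t)dt$ therefore has an increasing density. Chebyshev's integral inequality gives $\int_\tau^{t_n}h^2\kappa\ge h(\tau)^2S^2/3$, and the fourth property follows.

Next let $r\ge r_c$. For fixed $y\in(0,1)$,
$$V_n(yt_n)\asymp t_n^{2-2qr_c}\quad(r>r_c),\qquad V_n(yt_n)\asymp(\log t_n)^{2q-1}t_n^{2-2qr_c}\quad(r=r_c).$$
Under our hypothesis this tends to infinity. So $\tau$ exists and $\tau/t_n\to1$. The functions $\kappa$ and $t^{-qr}$ are then asymptotically constant on the window, and $\int_\tau^{t_n}h^2\kappa\sim h(\tau)^2S^2/3$. The first four properties follow.

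In both cases, for each fixed $L$,
$$V_n(t_n-L)=O\big((s_n^2t_n^{-r})^{2q-1}t_n^{-1-r_c}\big)\to0 .$$
Thus $t_n-\tau\to\infty$. Since $\kappa$ is a power of $t$, the fifth property follows.

**Step 4.** Randomization of the phase.

By (3.3), uniformly for $t\in[\tau,t_n]$,
$$u(t)-u(\tau)=\sum_{\tau<t_k\le t}\eta_k+o_P(S)=O_P(S).$$
In particular, $u(\tau)/s_n-\hat u_n\to0$ in probability. By (4.2), on the segment from $u(\tau)$ to $u(t)$ the derivative of $u\mapsto m\cdot\Omega(t^{-r}|u|^2)$ equals
$$t^{-qr}s_n^{2q-1}\big(DQ_m(u(\tau)/s_n)+o_P(1)\big),$$
again uniformly in $t$. Integrating over the window gives
$$m\cdot\theta_n=\psi_n+DQ_m\Big(\frac{u(\tau)}{s_n}\Big)X_n+o_P\big(s_n^{2q-1}h(\tau)S\big),\qquad X_n=s_n^{2q-1}\sum_{\tau<t_k\le t_n}h(t_k)\eta_k .$$
Here $\psi_n=m\cdot\theta(\tau)+\int_\tau^{t_n}m\cdot\Omega(t^{-r}|u(\tau)|^2)dt$ is $\mathcal F(\tau)$-measurable. The remainder is $o_P(1)$ by (4.2).

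The function $s_n^{4q-2}h^2\kappa1_{(\tau,t_n]}$ has integral $\lambda$. Since $h$ and $\kappa$ are monotone, its total variation is $O(\sup_{[\tau,t_n]}\kappa/S^2)=o(1)$. Lemma 3.2 gives $X_n\Rightarrow\sqrt\lambda\,\mathcal N$ given $\mathcal F(\tau)$.

Now replace $F(\hat u_n)$ by $F(u(\tau)/s_n)$ and condition on $\mathcal F(\tau)$. With $c_1=\min_j\Sigma_{jj}/4$, we obtain
$$\limsup_n\big|\mathbb E[YF(\hat u_n)e^{im\cdot\theta_n}]\big|\le\|Y\|_\infty\|F\|_\infty\,\mathbb E\exp\big(-c_1\lambda\|DQ_m(\hat u)\|^2\big).$$
Since $DQ_m(\hat u)\ne0$ almost surely, letting $\lambda\to\infty$ proves (4.1).

**Step 5.** The case $qr_c=1<qr$.

Here $r>r_c$. Let $\mathcal B$ consist of $d$ independent planar Brownian motions, with $\mathcal B(1)$ distributed as $\mathcal N$. Fix $\varepsilon\in(0,1)$, and put $\tau=\varepsilon t_n$ and $\varepsilon'=\varepsilon^{r-r_c}$.

Theorem 3.1 gives $u(\tau)/s_n\Rightarrow\mathcal B(\varepsilon')$. The covariance computation of Lemma 3.2 and the functional form of Lemma 2.1 give
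$$\big(u(yt_n)-u(\tau)\big)/s_n\Rightarrow\mathcal B(y^{r-r_c})-\mathcal B(\varepsilon'),\qquad y\in[\varepsilon,1],$$
as processes, given $\mathcal F(\tau)$. Also
$$m\cdot\big(\theta_n-\theta(\tau)-\omega(t_n-\tau)\big)=s_n^{2q}t_n^{1-qr}\int_\varepsilon^1y^{-qr}Q_m\big(u(yt_n)/s_n\big)dy+o_P(1),$$
and the prefactor converges. The limit $\Xi$ of this expression depends only on the moduli $|\mathcal B|$ on $[\varepsilon',1]$.

We use the skew-product decomposition [20, Chapter V]. Given these moduli and $\mathcal B(\varepsilon')$, the increments of $\arg\mathcal B_j$ over $[\varepsilon',1]$ are independent centered Gaussians with variances $\frac12\Sigma_{jj}\int_{\varepsilon'}^1|\mathcal B_j|^{-2}$. The upper limit of the modulus in (4.1) is therefore at most
$$\|Y\|_\infty\mathbb E\big|\mathbb E[F(\mathcal B(1))e^{i\Xi}\,|\,\mathcal B(\varepsilon')]\big|\le\|Y\|_\infty\|F\|_\infty\,\mathbb E\exp\Big(-c_1\sum_jm_j^2\int_{\varepsilon'}^1|\mathcal B_j|^{-2}\Big).$$
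By the law of the iterated logarithm at $0$, we have $\int_0^1|\mathcal B_j|^{-2}=\infty$ almost surely. Letting $\varepsilon\to0$ proves (4.1). ∎

In particular, if $r<r_c$ and $q^*r\le1$, the optimization error converges in law to a sum of arcsine variables with random weights:
$$t_n^r\big(f(x_n)-f(x^*)\big)\Rightarrow\frac12\sum_jJ_j\cos^2U_j .$$

## 5 CLT around a solution of Nesterov's equation

We say that a solution $Z^\circ=(x^\circ,\dot x^\circ)$ of (1.3) *shadows* the run if
$$\|Z_n-Z^\circ(t_n)\|=o(\|Z_n\|).$$
The solution may depend on the whole run. We write $z^\circ$ and $w^\circ$ for its complex and normal coordinates.

Put $\chi=1-q_*r\in[-\infty,1)$. When $q_*<\infty$, let $P$ be the homogeneous part of $\Omega^0$ of degree $q_*$.

**Theorem 5.1.** *If*
$$r<r_c\quad\text{and}\quad 2-(2q_*-1)r<r_c, \tag{5.1}$$
*that is, if $\nu>\max(0,\chi)$, then almost surely exactly one solution $Z^\circ$ shadows the run. Otherwise, almost surely none does. Under (5.1), the following limits hold stably.*

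*(a) If $q_*r>1$, then*
$$\frac{Z_n-Z^\circ(t_n)}{\sqrt{\beta_n}}\to N\Big(0,\frac r{r_c-r}W^*\Big).$$

*(b) If $q_*r\le1$, then*
$$\frac1{t_n^\chi\sigma_n}\Big(\frac{z_n}{z^\circ(t_n)}-1\Big)\to2i\,DP(J)\big(\sqrt J\operatorname{Re}\mathcal N'\big)-1_{\{\chi=0\}}\frac{\mathcal N}{\sqrt J}.$$
*Here $(\mathcal N,\mathcal N')$ is independent of the run and is distributed as in Lemma 3.2, with*
$$c_{11}=1,\qquad c_{12}=\frac1{2\nu-\chi},\qquad c_{22}=\frac1{(2\nu-\chi)(\nu-\chi)}.$$

The proof needs a description of all solutions of (1.3), which is proved in Appendix 8.5. Let $\Theta(t,J)=\int_{t_1}^t\Omega(s^{-r}J)\,ds$.

**Lemma 5.1.** *The relation*
$$w^\circ(t)=t^{-r/2}e^{i\Theta(t,|\zeta^\circ|^2)}\big(\zeta^\circ+O(t^{-r_c})\big)$$
*defines a bijection between the solutions of (1.3) on $(0,\infty)$ and the vectors $\zeta^\circ\in\mathbb C^d$.*

*Proof of Theorem 5.1.*

**Step 1.** Reduction to the phase.

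If $r\ge r_c$, shadowing would make $u_n$ bounded, by Lemma 5.1. Theorem 3.1(a) shows that this has probability zero.

Let $r<r_c$ and put $\Delta(t)=\theta(t)-\Theta(t,J)$. The solution with datum $\zeta^\circ$ shadows the run exactly when
$$e^{i\theta_n}u_n-e^{i\Theta(t_n,|\zeta^\circ|^2)}\zeta^\circ\to0 .$$
This means that $|\zeta^\circ|^2=J$ and $e^{i\Delta(t_n)}\zeta\to\zeta^\circ$. All $\zeta_j$ are nonzero, and the oscillation of $\Delta$ on $[t_n,t_{n+1}]$ tends to $0$. So a shadow exists if and only if $\Delta(t)$ converges. It is then unique, with datum $e^{i\Delta(\infty)}\zeta$.

By Theorem 3.1,
$$\dot\Delta(t)=\Omega(t^{-r}|u(t)|^2)-\Omega(t^{-r}J)=O(t^{\chi-1-\nu+\varepsilon}), \tag{5.2}$$
and $\Delta=0$ if $q_*>\ell$. Hence $\Delta$ converges when $\chi<\nu$.

**Step 2.** Fluctuations of the phase for $\chi\ge0$.

Let $Q(u)=P(|u|^2)$ and $M(t)=\sum_{t_k>t}\eta_k$. By (3.2), $u(t)-\zeta=-M(t)+O(t^{-\nu-r_c/4})$. Taylor's formula gives, for a small $\varepsilon>0$,
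$$\dot\Delta(t)=-t^{\chi-1}DQ(\zeta)M(t)+O(t^{\chi-1-\nu-\varepsilon}).$$
For $L>1$, put $h_L(y)=\int_1^{\min(y,L)}s^{\chi-1}ds$. Integration yields
$$\frac{\Delta(Lt_n)-\Delta(t_n)}{t_n^\chi\sigma_n}=-DQ(\zeta)\,\frac1{\sigma_n}\sum_{k>n}h_L(t_k/t_n)\,\eta_k+o(1). \tag{5.3}$$
If $\chi<\nu$, this also holds for $L=\infty$, because $h_\infty(L)M(Lt_n)\to0$ as $L\to\infty$.

Lemma 3.2 applies to the weights in (5.3), jointly with $\sigma_n^{-1}1_{(t_n,\infty)}$. Indeed, each product in that lemma is $t_n^{-1}$ times a fixed integrable function of $t/t_n$ with bounded variation. The constants $c_{pp'}$ are the inner products of $1$ and $h_L$ for the measure $2\nu y^{-1-2\nu}dy$ on $(1,\infty)$. For $L=\infty$ they are the constants in (b).

**Step 3.** No shadow exists for $\chi\ge\nu>0$.

Take $L=2$. Since $DQ(\zeta)\ne0$ almost surely, (5.3) converges stably to a variable that is almost surely nonzero. On the other hand, $t_n^\chi\sigma_n\asymp t_n^{\chi-\nu}$ is bounded below. So (5.3) tends to $0$ on the event that $\Delta$ converges, and this event has probability zero.

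**Step 4.** The limits under (5.1).

We have $w_n-w^\circ(t_n)=(I+o(1))(z_n-z^\circ(t_n))$. All coordinates of $z^\circ(t_n)$ have the same order, and $w^\circ/z^\circ\to1$. We may therefore work with $w$.

If $\chi<0$, then (5.2) gives $\Delta(\infty)-\Delta(t_n)=o(\sigma_n)$. Hence
$$t_n^{r/2}\big(w_n-w^\circ(t_n)\big)=e^{i\theta_n}(u_n-\zeta)+o(\sigma_n).$$
The phase $\theta_n$ is $\mathcal F_n$-measurable, and $\mathcal N$ is rotation-invariant. So (a) follows from Theorem 3.1(b) and $t_n^{-r}\sigma_n^2\sim r\beta_n/(r_c-r)$.

If $0\le\chi<\nu$, we write
$$\frac{w_n}{w^\circ(t_n)}=\Big(1-\frac{M(t_n)}\zeta\Big)e^{-i(\Delta(\infty)-\Delta(t_n))}+o(\sigma_n).$$
By (5.3), the limit in (b) is $iDQ(\zeta)\mathcal N'-1_{\{\chi=0\}}\mathcal N/\zeta$. Now $DQ(\zeta)y=2DP(J)\operatorname{Re}(\bar\zeta y)$, and multiplying $(\mathcal N,\mathcal N')$ by $\zeta/|\zeta|$ preserves its conditional law. This gives the stated form. ∎

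**Remark 5.1.** For Nesterov's value $r=3$, the transition occurs at $a=4/5$. On both sides there is a CLT at the scale $\sqrt{\beta_n}$, with covariance $3W^*/|3-r_c|$. It is centered at the minimizer for $a<4/5$, and at a random solution of (1.3) for $a>4/5$.

## 6 An example

Consider ridge-penalized logistic regression with two samples, drawn uniformly:
$$f_y(x)=\ln(1+e^{2x})-2yx+\frac{x^2}2,\qquad y\in\{0,1\}.$$
Up to a constant, $f(x)=\ln\cosh x+x^2/2$. The noise is $\xi_k=\pm1$, and $\omega=\sqrt2$, $\Gamma=-1/(16\sqrt2)$. Take $a=3/4$, so that $r_c=2$.

- For $r=3$, we have $x_n/\sqrt{\beta_n}\Rightarrow N(0,3/4)$.
- For $r=3/2$, the sequence $t_n^{3/4}Z_n$ has no stable limit.
- For $r=1$, we have $\sqrt{t_n}\,x_n\Rightarrow\sqrt{J/2}\cos U$. In addition, for a random phase $\psi$, almost surely
$$\sqrt{t_n}\,x_n=\sqrt{J/2}\,\cos\Big(\sqrt2\,t_n-\frac J{16\sqrt2}\log t_n+\psi\Big)+o(1).$$

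If $f$ is replaced by its quadratic approximation $x^2$, there is no stable limit for any $r<2$. The limit law at $r=1$ exists because $f''''(0)\ne0$.

## 7 Conclusion

For mSGD with damping $r/t$, we determined exactly when the rescaled iterate has a stable limit law, and exactly when the run follows a solution of Nesterov's equation. Below the critical damping, both answers depend on derivatives of $f$ beyond the Hessian.

Two questions remain open here. We have not treated resonant Hessians, for which the modes can exchange energy. Also, our non-convergence result concerns stable and conditional laws, and it does not exclude that the unconditional laws converge for a special initial distribution.

## 8 Appendix: Proofs of the lemmas

### 8.1 Proof of Lemma 2.2

Let $\mathcal E=f(x)+\frac12\|v\|^2+\frac23\mu\,x\cdot v$. For small $\mu$, we have $\mathcal E\asymp\|Z\|^2$. Convexity gives $x\cdot\nabla f(x)\ge f(x)$. So along (1.3),
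$$\dot{\mathcal E}=-\mu\Big(\frac13\|v\|^2+\frac23x\cdot\nabla f(x)\Big)+O(\mu^2\|Z\|^2)\le\Big(-\frac23\mu+C\mu^2\Big)\mathcal E .$$
This proves the claim for solutions.

In (1.1), the conditional mean of $Z_k-Z_{k-1}$ is $\alpha_k$ times the vector field of (1.3), up to $O(\alpha_k^2\|Z_{k-1}\|)$. Its conditional second moment is at most $C\alpha_k^2(1+\|Z_{k-1}\|^2)$. The function $\mathcal E$ has a Lipschitz gradient in $Z$, and $|\mu_k-\mu_{k-1}|\le C\alpha_k\mu_k^2$. Hence, for large $k$ and a deterministic $C$,
$$\mathbb E[\mathcal E_k|\mathcal F_{k-1}]\le\Big(1-\frac23\alpha_k\mu_k+C\alpha_k\mu_k^2+C\alpha_k^2\Big)\mathcal E_{k-1}+C\alpha_k^2 .$$
Since $2b\le2r/3$ and $2b<r_c$, the nonnegative variables $X_k=t_k^{2b}\mathcal E_k$ satisfy $\mathbb E[X_k|\mathcal F_{k-1}]\le(1+a_k)X_{k-1}+a_k'$ with summable $a_k,a_k'\ge0$. By the Robbins–Siegmund theorem [21], such a sequence converges almost surely. ∎

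### 8.2 Proof of Lemma 2.3

We work with formal series in $z,\bar z,\mu$, ordered by total degree. Consider a nonlinear term $c\,z^p\bar z^{p'}\mu^l$ in the $j$th equation of (2.1). The substitution
$$z_j\mapsto z_j-\frac{c}{i((p-p')\cdot\omega-\omega_j)}z^p\bar z^{p'}\mu^l$$
removes it and otherwise changes only terms of higher degree. By (A4), the denominator vanishes only when $p-p'$ is the $j$th unit vector.

All terms have positive degree in $(z,\bar z)$. The terms free of $\mu$ have imaginary coefficients. The corresponding substitutions therefore have real coefficients, and they preserve this property. Proceeding degree by degree, we reach
$$\dot w=\Big(i\Omega^0(\rho)-\frac\mu2+\mu g(\rho,\mu)\Big)w,\qquad \rho=|w|^2,$$
with $\Omega^0$ real and $g(0,0)=0$. This defines $\Omega^0$, which does not depend on $r$.

It remains to remove $g$. Any series $H(\rho,\mu)$ satisfies $\dot H=-\mu\mathcal DH$, where
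$$\mathcal D=\sum_j(1-2\operatorname{Re}g_j)\rho_j\partial_{\rho_j}+\frac\mu r\partial_\mu .$$
Up to terms of higher degree, $\mathcal D$ multiplies $\rho^p\mu^l$ by $\sum_jp_j+l/r$. It is thus invertible on series without a constant term. With $H=\mathcal D^{-1}g$ and $w'=e^Hw$, we get $\dot w'=(i\Omega^0(\rho)-\mu/2)w'$.

Expressing $\rho$ through $\rho'=|w'|^2$ and $\mu$ gives
$$\Omega^0(\rho)=\Omega(\rho')+\mu g'(\rho',\mu),$$
where $\Omega$ and $g'$ are real and $g'(0,\mu)=0$. Repeat the last substitution with $ig'$ in place of $g$. The new multiplier has modulus one, so $\rho'$ is unchanged. We obtain (2.2) formally, with $\mathcal R=0$.

At $\mu=0$ we have $\rho=\rho'+O(\|\rho'\|^2)$. So $m\cdot(\Omega-\omega)$ and $m\cdot(\Omega^0-\omega)$ have the same lowest homogeneous part.

Finally, truncate the total substitution and $\Omega$ at degree $\ell$. The resulting error $\mathcal R$ is smooth near the origin, and its Taylor polynomial of degree $\ell$ vanishes. ∎

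### 8.3 Proof of Lemma 3.1

The increment of $(z_k,\mu_k)$ is $\alpha_k$ times the vector field (2.1) at $(z_{k-1},\mu_{k-1})$, plus $(-i\alpha_k\xi_k,0)$, plus $O(\alpha_k^2(1+\|\xi_k\|))$. By Lemma 2.2 and the choice of $\ell$, we have $\mathcal R(z_{k-1},\mu_{k-1})=O(\alpha_k)$.

Define $B_k\xi=D_z\Phi(z_{k-1},\mu_{k-1})(-i\xi)$ for real $\xi$. Taylor's formula gives
$$w_k=\Big(1+i\alpha_k\Omega(|w_{k-1}|^2)-\frac{\alpha_k\mu_{k-1}}2\Big)w_{k-1}+\alpha_kB_k\xi_k+O\big(\alpha_k^2(1+\|\xi_k\|^2)\big).$$
The factor in front of $w_{k-1}$ equals $(t_{k-1}/t_k)^{r/2}e^{i(\theta_k-\theta_{k-1})}+O(\alpha_k^2)$. Multiplying by $t_k^{r/2}e^{-i\theta_k}$ yields the decomposition.

The terms of the first series in (3.2) have conditional variances $O(\alpha_kt_k^{-1-2\varepsilon})$, which are summable. The terms of the second are at most $C\alpha_kt_k^{-1-r_c/4}(1+\|\xi_k\|^2)$, and the conditional means of $\|\xi_k\|^2$ are bounded. So both series converge almost surely.

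For (3.3), note that $\sum\gamma_k^2=O(S^2)$ over the window. After predictable stopping, the first bound is Doob's inequality. The second follows from Markov's inequality and
$$\sum_{\tau<t_k\le\tau'}\alpha_k\gamma_k\le CS\Big(\sum_{t_k>\tau}\alpha_k^2\Big)^{1/2}=o(S).\qquad∎$$

### 8.4 Proof of Lemma 3.2

Let $\phi=h_n^ph_n^{p'}\kappa$. Its total variation tends to $0$. Hence $\sup|\phi|\to0$ and $\sum_k\alpha_k\phi(t_k)\to c_{pp'}$. By the Cauchy–Schwarz inequality, $\sum_k\alpha_k|\phi(t_k)|=O(1)$.

For $m\ne0$,
$$\alpha_ke^{im\cdot\theta_k}=\frac{e^{im\cdot\theta_k}-e^{im\cdot\theta_{k-1}}}{im\cdot\omega}+o(\alpha_k).$$
Abel summation then gives $\sum_k\alpha_k\phi(t_k)e^{im\cdot\theta_k}\to0$ almost surely.

By (A1),
$$\mathbb E[\eta_{k,j}\bar\eta_{k,l}|\mathcal F_{k-1}]=\alpha_k\kappa(t_k)e^{-i(\theta_{k,j}-\theta_{k,l})}(\Sigma_{jl}+\varepsilon_k),$$
$$\mathbb E[\eta_{k,j}\eta_{k,l}|\mathcal F_{k-1}]=-\alpha_k\kappa(t_k)e^{-i(\theta_{k,j}+\theta_{k,l})}(\Sigma_{jl}+\varepsilon_k').$$
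The sequences $\varepsilon_k$ and $\varepsilon_k'$ are almost surely bounded and tend to $0$ in probability. By truncation, their sums with weights $\alpha_k|\phi(t_k)|$ tend to $0$ in probability. Thus only the terms with $j=l$ in the first formula survive, which gives the stated covariance.

Finally, $\max_kh_n^p(t_k)^2\gamma_k^2\to0$ and $\sum_kh_n^p(t_k)^2\gamma_k^2=O(1)$. With the conditional moment bound, this verifies the first condition of Lemma 2.1. ∎

### 8.5 Proof of Lemma 5.1

Given a solution, write $w^\circ=t^{-r/2}e^{i\vartheta}u$ with $\dot\vartheta=\Omega(|w^\circ|^2)$. By Lemmas 2.2 and 2.3,
$$\dot u=t^{r/2}e^{-i\vartheta}\mathcal R=O(t^{-r_c-4}).$$
So $u=\zeta^\circ+O(t^{-r_c-3})$, and $\delta=\vartheta-\Theta(t,|\zeta^\circ|^2)$ has derivative $O(t^{-r_c-3})$. Choose the constant of integration in $\vartheta$ so that $\delta(\infty)=0$. This gives the stated expansion, which determines $\zeta^\circ$. It also gives the system
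$$u(t)=\zeta^\circ-\int_t^\infty s^{r/2}e^{-i(\Theta+\delta)}\mathcal R\,ds,\qquad \delta(t)=-\int_t^\infty\big[\Omega(s^{-r}|u|^2)-\Omega(s^{-r}|\zeta^\circ|^2)\big]ds .$$
Here $\mathcal R$ is evaluated at $\mu=r/s$ and at the local $\Phi$-preimage of $s^{-r/2}e^{i(\Theta+\delta)}u$.

Conversely, fix $\zeta^\circ$ and consider this system on the set of continuous pairs with
$$\sup_{t\ge T}\big(t^2\|u(t)-\zeta^\circ\|+\|\delta(t)\|\big)\le1 .$$
The first integrand and its Lipschitz constant in $(u,\delta)$ are $O(s^{-4})$. The second integrand vanishes at $u=\zeta^\circ$ and has a bounded Lipschitz constant in $u$. For large $T$, the right-hand sides therefore define a contraction of this set, with constant $O(1/T)$.

The fixed point gives a solution of (1.3) on $[T,\infty)$. It extends to $(0,\infty)$ because $\nabla f$ is Lipschitz. Any solution with datum $\zeta^\circ$ lies in the above set for large $T$, so the solution is unique. ∎

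## References

[1] T. Li, T. Xiao and G. Yang, *Revisiting the central limit theorems for the SGD-type methods*, arXiv:2207.11755.

[2] W. Su, S. Boyd and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. 17 (2016).

[3] J.-F. Aujol, C. Dossal and A. Rondepierre, *Optimal convergence rates for Nesterov acceleration*, SIAM J. Optim. 29 (2019).

[4] S. Gadat, F. Panloup and S. Saadane, *Stochastic heavy ball*, Electron. J. Stat. 12 (2018).

[5] A. Barakat, P. Bianchi, W. Hachem and S. Schechtman, *Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance*, Electron. J. Stat. 15 (2021).

[6] Y. Lee, J. Zummo and W. B. Wu, *A nonlinear time-series theory for constant-step SGD with momentum*, arXiv:2610.16034.

[7] S. An and X. Huo, *A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning*, arXiv:2606.17364.

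[8] P. Major and P. Révész, *A limit theorem for the Robbins–Monro approximation*, Z. Wahrsch. Verw. Gebiete 27 (1973).

[9] L.-X. Zhang, *Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs*, Ann. Appl. Probab. 26 (2016).

[10] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.

[11] G. Huang and S. Kuksin, *Averaging and mixing for stochastic perturbations of linear conservative systems*, arXiv:2206.00605.

[12] D. Thomine, *Keplerian shear in ergodic theory*, Ann. H. Lebesgue 3 (2020).

[13] J. P. Gordon and L. F. Mollenauer, *Phase noise in photonic communications systems using linear amplifiers*, Opt. Lett. 15 (1990).

[14] T. Ozawa, *Long range scattering for nonlinear Schrödinger equations in one space dimension*, Comm. Math. Phys. 139 (1991).

[15] C. C. Heyde, *On central limit and iterated logarithm supplements to the martingale convergence theorem*, J. Appl. Probab. 14 (1977).

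[16] G. Aletti, C. May and P. Secchi, *A central limit theorem, and related results, for a two-color randomly reinforced urn*, Adv. Appl. Probab. 41 (2009).

[17] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Springer, 1999.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[19] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[20] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[21] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971.
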